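# Beyond Clipping: Exact Minimax Risk for Private Stochastic Optimization with Heavy-Tailed Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private (DP) optimization with heavy-tailed gradients usually rests on one primitive: clip the gradients, average them, and add Gaussian noise. Under a $k$-th moment bound, this mean oracle has the optimal rate. We ask whether it is the best oracle, and show that in high dimension it is *strictly suboptimal for every finite $k>1$*.

For $1<k\le2$ we determine the *exact asymptotic minimax risk* under zero-out concentrated DP, for every weighting of bias and variance that counts bias at least as heavily. With finite second moments, the leading constant of the mean squared error is $1/\sqrt{2e}$, whereas optimally tuned clipping gives $1/2$. The optimum is approached by a *linear-time* oracle that uses its earlier outputs as feedback and encodes the length of each gradient in a phase. Its analysis is a complex interpolation argument. As a consequence, we obtain the exact minimax excess risk for smooth, strongly convex losses.

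## 1 Introduction

In DP stochastic optimization, a learner sees $n$ i.i.d. records and must privately minimize $F(w)=\mathbb E_{x\sim\mathcal D}f(w,x)$ over a convex set $\mathcal W\subset\mathbb R^d$ of diameter $D$. A few outliers can make the uniform Lipschitz parameter of $f$ enormous. Lowy and Razaviyayn [LR23] therefore work with the moment
$$\widetilde r_k=\Big(\mathbb E\sup_{w\in\mathcal W}\|\nabla f(w,x)\|^k\Big)^{1/k}.$$

Their three linear-time methods are analyzed for an *arbitrary* private mean oracle, through its bias $B$ and variance $\Sigma^2$. After $T$ iterations, the oracle contributes excess risk of order $D(B^2+\Sigma^2/T)^{1/2}$ for convex losses. The order is $(B^2+\Sigma^2/T)/\mu$ for $\mu$-strongly convex losses and $(B^2+\Sigma^2)/\mu$ for Proximal-PL losses. In all three cases, the oracle they plug in is the clipped mean of [BD14]. This suggests two questions.

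- **Question I:** For a given exchange rate between bias and variance, what is the best private mean oracle? Is it clipping?
- **Question II:** What is the minimax excess risk of heavy-tailed DP optimization, including the leading constant?

### 1.1 Preliminaries

**Differential privacy.** Exact constants depend on the notion of adjacency. We use *zero-out* adjacency, as in [KMS+21]: two data sets are adjacent if one arises from the other by replacing a record with a blank symbol $\bot$. An algorithm $\mathcal A$ is *$\frac{\varepsilon^2}2$-zCDP* [BS16] if the Rényi divergences satisfy $D_\alpha(\mathcal A(X)\|\mathcal A(X'))\le\alpha\varepsilon^2/2$ for all adjacent $X,X'$ and all $\alpha>1$. Remark 8 treats the replacement adjacency of [LR23].

We use three facts from [BS16]:

- Adding $\mathcal N(0,\sigma^2I)$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $\frac{\Delta^2}{2\sigma^2}$-zCDP.
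- Rényi divergence bounds add under adaptive composition.
- Blanking $g$ records changes the output law by at most $g^2\varepsilon^2/2$ in KL divergence.

**Risk of an oracle.** For $\lambda\ge1$ and a random vector $\xi$, define
$$\|\xi\|_\lambda^2=\|\mathbb E\xi\|^2+\tfrac1\lambda\mathbb E\|\xi-\mathbb E\xi\|^2=\big(1-\tfrac1\lambda\big)\|\mathbb E\xi\|^2+\tfrac1\lambda\mathbb E\|\xi\|^2 .$$
This is a norm, and it is dominated by the $L^2$ norm. The risk of an oracle $\mathcal A$ is
$$\mathcal R_\lambda(\mathcal A)=\sup_{\mathcal D:\ \mathbb E\|x\|^k\le r^k}\|\mathcal A(X)-\mathbb Ex\|_\lambda^2,\qquad X\sim\mathcal D^n .$$
Let $\mathcal R^*_\lambda$ be its infimum over $\frac{\varepsilon^2}2$-zCDP oracles. The case $\lambda=1$ is mean squared error, and $\lambda\approx T$ corresponds to the first two guarantees above.

Throughout, write
$$s=\frac{k-1}k,\qquad \phi=\frac d{\varepsilon^2n^2},\qquad \omega=\frac\varepsilon{\sqrt d},\qquad\text{so that } n\omega=\phi^{-1/2}.$$

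**Assumption 1.** The numbers $k>1$, $r>0$ and $\lambda\ge1$ are fixed, while $d\to\infty$, $\phi\to0$, $\omega\to0$ and $n\phi^s\to\infty$.

The last condition says that privacy error dominates sampling error. For $k\le2$ it follows from the others. If in addition $\varepsilon$ is constant, the assumption reads $1\ll d\ll n^2$.

### 1.2 Contributions and Related Work

Two constants govern the answer:
$$c_k(\lambda)=\max_{y>0}\frac{y^s}{1+\lambda(e^y-1)},\qquad \bar c_k(\lambda)=\max_{y>0}\frac{y^s}{1+\lambda y}=\frac1k\Big(\frac{k-1}\lambda\Big)^s .$$
Clearly $c_k(\lambda)<\bar c_k(\lambda)$, and $c_k(1)=(s/e)^s$.

**The Optimal Mean Oracle (Sections 2–4).**

**Theorem 1** (Summary of Proposition 2 and Theorems 3 and 5). *Under Assumption 1:*

1. *Optimally tuned clipping has risk $(\bar c_k(\lambda)+o(1))\,r^2\phi^s$.*
2. *If $1<k\le2$, then $\mathcal R_\lambda^*=(c_k(\lambda)+o(1))\,r^2\phi^s$.*
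3. *For every $k>1$,*
$$c_k(\lambda)\le\liminf\frac{\mathcal R^*_\lambda}{r^2\phi^s}\le\limsup\frac{\mathcal R^*_\lambda}{r^2\phi^s}<\bar c_k(\lambda).$$

| Moment | Clipping | Best private oracle |
|---|---|---|
| $k=2$ | $1/2$ | $1/\sqrt{2e}\approx0.429$ |
| $1<k\le2$ | $\bar c_k(1)$ | $(s/e)^s$ |
| $k>2$ | $\bar c_k(1)$ | below $\bar c_k(1)$, and at least $\max\{(s/e)^s,\bar c_k(1)^2\}$ |

*Table 1: Leading constant of the mean squared error, in units of $r^2\phi^s$. The last row also uses Proposition 4.*

For $k=2$, clipping thus needs $e/2$ times the zCDP budget to match the optimal mean squared error. In the other direction, taking $y=(k-1)/\lambda$ shows that $c_k(\lambda)\ge e^{-(k-1)/\lambda}\bar c_k(\lambda)$. So for every $k$, clipping becomes optimal as $\lambda\to\infty$, that is, when the optimizer averages over many oracle calls.

Earlier work identifies rates up to constant or logarithmic factors. This includes [BD14, KSU20] for means and [WXDX20, KLZ22, LR23, ALT24] for optimization, as well as the recent pure-DP and user-level results of [Low26a, Low26b]. Sharp constants are known for bounded data in the local model [YB17, AFT22] and for noise-addition mechanisms [DSZ21]. We know of no previous exact minimax constant for a heavy-tailed class under central DP.

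Several of our ingredients have precedents. Iterative re-centering and re-shaping appear in [BDKU20, HLY21, Ram26], where they adapt clipping to the location or covariance of the data. Transmitting only what the receiver does not yet know is the feedback principle of Schalkwijk and Kailath [SK66]. Raising lengths to complex powers is Thorin's device, and we use Hirschman's form of the three-lines theorem [Hir52]. What is new is a mechanism that makes feedback work for all data sets at once, with no loss in the constant.

**Exact Excess Risk (Section 5).** For $1<k\le2$ we answer Question II for uniformly smooth, strongly convex losses. When $k=2$, the minimax excess risk is
$$(1+o(1))\,\frac{\widetilde r_2^{\,2}}{2\sqrt{2e}\,\mu}\cdot\frac{\sqrt d}{\varepsilon n}.$$

## 2 The Clipped Mean Oracle

Let $\Pi_C$ be the projection onto the centered ball of radius $C$, and treat $\bot$ as $0$. The clipped mean oracle outputs
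$$\frac1n\sum_{j=1}^n\Pi_C(x_j)+\mathcal N\Big(0,\frac{C^2}{\varepsilon^2n^2}I_d\Big).$$
Call an oracle *one-shot* if it post-processes $Q(X)+\mathcal N(0,\Delta^2\varepsilon^{-2}I_d)$, where $Q$ is any $\mathbb R^d$-valued statistic of sensitivity at most $\Delta$. This class includes smooth truncations, nonlinear robust statistics, and shrinkage applied to the clipped mean.

**Proposition 2.** *Under Assumption 1, clipping with $C=sr\big(\frac{\lambda}{(k-1)\phi}\big)^{1/(2k)}$ has risk at most $(\bar c_k(\lambda)+o(1))r^2\phi^s$. Every one-shot oracle has risk at least $(\bar c_k(\lambda)-o(1))r^2\phi^s$.*

A better truncation rule therefore cannot help. The proofs for this section and the next are in Appendix A.

## 3 Lower Bounds

**Theorem 3.** *Under Assumption 1, $\mathcal R_\lambda^*\ge(c_k(\lambda)-o(1))r^2\phi^s$ for every $k>1$.*

The hard instance is the *spike* of [BD14, KLZ22]: about $\sqrt y/\omega$ records equal one long vector, and the others vanish. Privacy lets the output carry about $dy/2$ nats on the direction of that vector. We turn this into a risk bound by a sharp rate–distortion estimate, in place of Fano's inequality. A one-shot oracle carries only about $\frac d2\ln(1+y)$ nats, which explains the difference between $c_k$ and $\bar c_k$.

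For large $k$, spikes are no longer the worst case.

**Proposition 4.** *Under Assumption 1, $\mathcal R_1^*\ge(\bar c_k(1)^2-o(1))r^2\phi^s$.*

One has $\bar c_k(1)^2>c_k(1)$ for $k\ge6$. Hence part 2 of Theorem 1 cannot hold for all $k$.

## 4 A Linear-Time Oracle That Beats Clipping

Let $\mathcal H_k$ be the probability law on $\mathbb R$ with density
$$\frac{\sin(\pi/k)}{2(k-1)\,[\cosh(\pi\tau/k)-\cos(\pi/k)]}.$$
For an integer $R$ and $q\le R$, let $\tau_q$ be its $(q-\frac12)/R$ quantile. For $\ell>0$ define
$$a(\ell)=\frac1{R\ell}\Big(\cos(\tau_q\ln\ell),\ \sin(\tau_q\ln\ell)\Big)_{q\le R}\in\mathbb R^{2R},\qquad\text{so that }\|a(\ell)\|=\frac1{\sqrt R\,\ell}.$$

**Algorithm 1: Feedback Mean Oracle**

*Input:* data $X$, cutoff $\eta\in(0,1)$, number of rounds $R$, weight $\lambda$.

1. Set $\sigma^2=1+\eta^{-2}d^{-1/2}$ and $\ell_-=\eta\exp(-2\eta^{-2k})$. Draw $\xi_0,\xi_1\in\mathbb R^d$ and $W_0,\dots,W_{R-1}\in\mathbb R^{d\times2R}$ with i.i.d. $\mathcal N(0,\sigma^2/d)$ entries.
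2. Rescale $z_j=\phi^{1/(2k)}x_j/r$, with $z_j=0$ for blanks. Let $\mathcal J=\{j:\eta<\|z_j\|\le1/\eta\}$ and $m=\omega\sum_{j\in\mathcal J}z_j$.
3. Release $\widetilde m_0=\omega\sum_{\|z_j\|\le\eta}z_j+\eta\xi_0$ and $\widetilde m=m+d^{1/4}\xi_1$.
4. Let $Y$ be the empty matrix. For $t=0,\dots,R-1$:
   - Let $\Pi_t$ be the projector onto the column span of $Y$, and let $S_t=I+(d^{1/4}-1)\Pi_t$.
   - Set $\widetilde\ell_{t,j}=\max\{\ell_-,\|S_t^{-1}z_j\|\}$ for $j\in\mathcal J$.
   - Release $\omega\sum_{j\in\mathcal J}z_j\,a(\widetilde\ell_{t,j})^\top+S_tW_t$, and append its columns to $Y$.
5. Let $\widehat m$ be $Y\big(Y^\top Y-(1-\frac1\lambda)I\big)^{-1}Y^\top\widetilde m$, projected onto the ball of radius $4\sqrt\lambda\,\eta^{1-k}$. If the inverse does not exist, let $\widehat m=0$.

*Output:* $r\phi^{s/2}(\widetilde m_0+\widehat m)$.

The design has three parts.

1. *Feedback.* The span of the earlier outputs has bounded dimension, so inflating the noise there costs almost nothing. A record then pays privacy only for its component outside this span. As that component shrinks, the record can be amplified.
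2. *Lengths become phases.* Records in $\mathcal J$ are normalized, and their lengths survive in the phases $\tau_q\ln\ell$. Records of similar length add coherently. Records of very different lengths barely interfere, so many short vectors cannot mask a few long ones.
3. *Inner products are nearly free.* The vector $\widetilde m$ is far too noisy to estimate $m$. It still reveals $Y^\top m$, which is all that step 5 needs.

**Theorem 5.** *Algorithm 1 is $\frac{\varepsilon^2}2$-zCDP and runs in time $nd\cdot\mathrm{poly}(R)$. There is a constant $c'_k(\lambda)<\bar c_k(\lambda)$, equal to $c_k(\lambda)$ when $k\le2$, with the following property. For every $\delta>0$ there are $\eta$ and $R$, depending only on $(k,\lambda,\delta)$, such that under Assumption 1 the risk is at most $(c_k'(\lambda)+\delta+o(1))r^2\phi^s$.*

*Proof of privacy.* Fix two adjacent data sets, and let $z_j$ be the blanked record. If $\|z_j\|>1/\eta$, nothing changes. If $\|z_j\|\le\eta$, only $\widetilde m_0$ changes, at cost at most $\omega^2d/(2\sigma^2)\le\varepsilon^2/2$.

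Now let $j\in\mathcal J$. Condition on the earlier releases, and multiply the release of round $t$ by $S_t^{-1}$. The noise becomes $W_t$, and the record's contribution has Frobenius norm at most $\omega/\sqrt R$. The $R$ rounds and $\widetilde m$ together cost at most
$$\frac{\omega^2d}{2\sigma^2}\big(1+\eta^{-2}d^{-1/2}\big)=\frac{\varepsilon^2}2.\qquad\square$$

The risk bound comes from comparing the algorithm with a deterministic flow of positive semidefinite matrices. For $t\in[0,1]$ and $\zeta\in\mathbb C$, put
$$P_t=(I+G_t)^{-1},\qquad \ell_{t,j}=(z_j^\top P_tz_j)^{1/2},\qquad b_t(\zeta)=\omega\sum_{j\in\mathcal J}z_j\,\ell_{t,j}^{\,\zeta-1},$$
and let
$$G_0=0,\qquad \dot G_t=\mathbb E_{\tau\sim\mathcal H_k}\operatorname{Re}\big[b_t(i\tau)\,b_t(i\tau)^*\big].\tag{1}$$
Also write $M_t=\omega\sum_{j\in\mathcal J}\ell_{t,j}^k$. The rescaling in step 2 gives $\mathbb EM_0\le1$.

**Lemma 6.** *Fix $k,\lambda,\eta$, and consider fixed data with $M_0\le2$. The flow (1) exists on $[0,1]$. As $d\to\infty$ and then $R\to\infty$,*
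$$\|\widehat m-m\|_\lambda^2-m^\top(I+\lambda G_1)^{-1}m\longrightarrow0,$$
*uniformly over such data and over $n$ and $\varepsilon$.*

Consider a spike in direction $v$ with $\omega|\mathcal J|=\sqrt y$. Then $G_t=g_tvv^\top$ with $\dot g=y(1+g)$, so $g_1=e^y-1$. Without feedback we would get $g_1=y$. The central step is that, for $k\le2$, no data set is harder than the hardest spike.

**Proposition 7.** *There is a constant $c'_k(\lambda)<\bar c_k(\lambda)$, equal to $c_k(\lambda)$ when $k\le2$, such that every finite family of nonzero vectors $(z_j)_{j\in\mathcal J}$ satisfies*
$$m^\top(I+\lambda G_1)^{-1}m\le c_k'(\lambda)\,M_0^{2/k}.$$

The proof uses that $b_t$ is analytic. Its values on the line $\operatorname{Re}\zeta=0$ are what the algorithm measures. Its value at $\zeta=1$ is the target $m$. Its values on $\operatorname{Re}\zeta=k$ are controlled by the moment bound. The law $\mathcal H_k$ is the harmonic measure that links the three. Appendix B proves both statements and completes the proof of Theorem 5.

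**Remark 8 (Replacement adjacency).** Replacing a record at most doubles the sensitivities above. So Algorithm 1, run with $\varepsilon/2$, is $\frac{\varepsilon^2}2$-zCDP in the sense of [LR23]. Their oracle is exactly the clipped mean of Section 2 run with $\varepsilon/2$. Algorithm 1 therefore improves on it by the same factor $c_k'/\bar c_k$. Theorem 3 also remains valid, by mapping $\bot$ to $0$. For $k\le2$, the constant under replacement thus lies in $[c_k(\lambda),4^sc_k(\lambda)]$.

## 5 Exact Excess Risk for Smooth Strongly Convex Losses

**Theorem 9.** *Fix $1<k\le2$, $0<\mu\le\beta$ and $r,D>0$. Consider all problems in which $\mathcal W$ is convex and compact with diameter at most $D$, every $f(\cdot,x)$ is $\mu$-strongly convex and $\beta$-smooth, and $\widetilde r_k\le r$. Under Assumption 1, the minimax excess risk of $\frac{\varepsilon^2}2$-zCDP algorithms over this class is*
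$$(1+o(1))\,\frac{r^2}{2\mu}\left(\frac{k-1}{ek}\cdot\frac d{\varepsilon^2n^2}\right)^{\frac{k-1}k}.$$

The constant does not involve $\beta$ or $D$. Uniform smoothness confines the heavy tail to the linear term $\langle\nabla f(w_0,x),w\rangle$, for any fixed $w_0$. We estimate that term by one call to Algorithm 1 on almost all the data. What remains is uniformly Lipschitz and has lower-order cost. See Appendix C.

## 6 Concluding Remarks and Open Questions

Clipping is the best one-shot oracle, and it becomes optimal when variance is heavily discounted. At any fixed exchange rate, feedback does better.

Three matters remain open. First, we do not find the constant for $k>2$, where the margin we prove over clipping is small. Does $c_k$ remain correct on some interval beyond $k=2$? Second, the exact constant under replacement adjacency is unknown. Third, our results are asymptotic, and the proof gives no useful bound on the dimension at which the gain appears.

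# Appendix

## A Details and Proofs for Sections 2 and 3

**The spike family.** Fix $y>0$. Put $p=\sqrt{y\phi}$, which is eventually below $1$, and $L=rp^{-1/k}$. Draw $v$ uniformly from the unit sphere. Each record equals $Lv$ with probability $p$, and $0$ otherwise. Then $\mathbb E\|x\|^k=r^k$, and the mean is $\theta v$ with $\theta^2=r^2(y\phi)^s$.

Let $\mathcal I$ be the set of nonzero records, which is independent of $v$. Since $np=\sqrt y/\omega$,
$$\omega^2\,\mathbb E|\mathcal I|^2\le y+\omega\sqrt y=y+o(1).\tag{2}$$
Let $X^\bot$ be $X$ with the records in $\mathcal I$ blanked. It is a function of $\mathcal I$ alone.

**Lemma 10.** *Fix $\iota>0$. If an estimator $\widehat\nu$ has mutual information $I(v;\widehat\nu)\le\frac d2(\iota+o(1))$, then its risk, averaged over $v$, is at least*
$$(1-o(1))\,\frac{\theta^2}{1+\lambda(e^\iota-1)}.$$

*Proof.* We may assume $\mathbb E\|\widehat\nu\|^2<\infty$. Let $c=\langle v,\widehat\nu/\|\widehat\nu\|\rangle$, using a fixed direction if $\widehat\nu=0$. If $v$ and $\widehat\nu$ were independent, $c$ would have density $\kappa_d(1-c^2)^{(d-3)/2}$ on $[-1,1]$, where
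$$\kappa_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\le\frac{\sqrt d}2 .$$
Under independence, $(1-c^2)^{-(d-3)/2}$ thus has mean at most $\sqrt d$. Jensen's inequality and the Donsker–Varadhan inequality give
$$-\tfrac{d-3}2\ln(1-\mathbb Ec^2)\le-\tfrac{d-3}2\,\mathbb E\ln(1-c^2)\le I(v;\widehat\nu)+\tfrac12\ln d .$$
Hence $\mathbb Ec^2\le1-e^{-\iota'}$ with $\iota'=\iota+o(1)$.

Put $\alpha=\mathbb E\langle v,\widehat\nu\rangle$. By Cauchy–Schwarz, $\mathbb E\|\widehat\nu\|^2\ge\alpha^2/(1-e^{-\iota'})$. The average squared bias is at least $(\alpha-\theta)^2$. So the average risk is at least
$$\Big(1-\frac1\lambda\Big)(\alpha-\theta)^2+\frac1\lambda\Big(\frac{\alpha^2}{1-e^{-\iota'}}-2\alpha\theta+\theta^2\Big)=(\alpha-\theta)^2+\frac{\alpha^2}{\lambda(e^{\iota'}-1)}.$$
Minimizing over $\alpha$ proves the lemma. $\square$

*Proof of Theorem 3.* By group privacy and (2),
$$I(v;\widehat\nu)\le I(v;\widehat\nu\mid\mathcal I)\le\mathbb E\,\mathrm{KL}\big(\mathcal A(X)\,\|\,\mathcal A(X^\bot)\big)\le\tfrac{\varepsilon^2}2\mathbb E|\mathcal I|^2\le\tfrac d2(y+o(1)).$$
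Apply Lemma 10 with $\iota=y$, and take the best $y$. $\square$

*Proof of Proposition 2.* For a one-shot oracle, $\|Q(X)-Q(X^\bot)\|\le\Delta|\mathcal I|$. The capacity formula for the Gaussian channel, Jensen's inequality and (2) give
$$I(v;\widehat\nu)\le\tfrac d2\,\mathbb E\ln(1+\omega^2|\mathcal I|^2)\le\tfrac d2(\ln(1+y)+o(1)).$$
Lemma 10 with $\iota=\ln(1+y)$ yields the lower bound.

For the upper bound, take $y=(k-1)/\lambda$, so that $C=sL$. The tangent to $t\mapsto t^k/(kL^{k-1})$ at $t=L$ is $t-sL$. Therefore $(t-C)_+\le t^k/(kL^{k-1})$, and the bias is at most $\theta/k$. The noise contributes $C^2\phi/\lambda=(k-1)\theta^2/k^2$. The squared bias and the noise sum to at most $\theta^2/k=\bar c_k(\lambda)r^2\phi^s$.

The sampling variance is at most $r^kC^{2-k}/n=O(\omega r^2\phi^s)$ if $k\le2$, and at most $r^2/n$ if $k>2$. Both are $o(r^2\phi^s)$. $\square$

*Proof of Proposition 4.* We use a fingerprinting argument (see, e.g., [CWZ21]) and keep track of constants. Fix $y>0$ and $\delta\in(0,1)$. Let $v,g_1,\dots,g_n$ be independent $\mathcal N(0,I/d)$ vectors. Include each $j$ in $\mathcal I$ independently with probability $p$, and put
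$$x_j=(1-\delta)L\big(\sqrt{1-s}\,v+\sqrt s\,g_j\big)\mathbf 1\{j\in\mathcal I\}.$$
Given $v$, the mean is $\theta'v$ with $\theta'=(1-\delta)\sqrt{1-s}\,\theta$.

For large $d$, the moment bound holds whenever $\|v\|\le1+\delta$, and this event has probability tending to one. Project the estimator $\widehat\nu$ onto the ball of radius $2\theta'$. Its Bayes risk is then at most the original worst-case risk plus $o(\theta'^2)$. Put $\alpha=\mathbb E\langle\widehat\nu,v\rangle$ and $\xi=\widehat\nu-\alpha v$. The Bayes risk equals $(\alpha-\theta')^2+\mathbb E\|\xi\|^2$.

Given $\mathcal I$, the Gaussian vector $\sqrt s\,v-\sqrt{1-s}\sum_{j\in\mathcal I}g_j$ is uncorrelated with the data, and hence independent of them. Thus
$$\sqrt s\,\alpha=\sqrt{1-s}\;\mathbb E\sum_{j\in\mathcal I}\langle\xi,g_j\rangle .$$
Given $(v,\mathcal I)$, comparison with blanking record $j$ shows $I(g_j;\widehat\nu)\le\varepsilon^2/2$. Any law with mean $u$ has KL divergence at least $d\|u\|^2/2$ from $\mathcal N(0,I/d)$. So, given $(v,\mathcal I)$, the posterior mean of $g_j$ has second moment at most $\omega^2$. Cauchy–Schwarz and (2) now give
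$$\alpha^2\le(y'+o(1))\,\mathbb E\|\xi\|^2,\qquad y'=\tfrac{1-s}s\,y .$$
Minimizing over $\alpha$, the Bayes risk is at least
$$(1-o(1))\frac{\theta'^2}{1+y'}=(1-o(1))(1-\delta)^2\,s^s(1-s)^{1-s}\,\frac{y'^s}{1+y'}\,r^2\phi^s .$$
Note that $s^s(1-s)^{1-s}=\bar c_k(1)$. Take the best $y'$ and let $\delta\to0$. $\square$

## B Details and Proofs for Section 4

Sums over $j$ range over $\mathcal J$ unless stated otherwise.

### B.1 Proof of Lemma 6

**A priori bounds.** Since $M_0\le2$, we have $\omega|\mathcal J|\le\bar p:=2\eta^{-k}$ and $\|m\|\le2\eta^{1-k}$. Write $\ell_j(G)=\|(I+G)^{-1/2}z_j\|$. Equation (1) reads $\dot G=\Phi(G)$, where
$$\Phi(G)=\omega^2\sum_{j,j'}\frac{z_jz_{j'}^\top}{\ell_j(G)\ell_{j'}(G)}\,K\Big(\ln\frac{\ell_j(G)}{\ell_{j'}(G)}\Big),\qquad K(u)=\mathbb E_{\mathcal H_k}\cos(\tau u).$$
The map $\Phi$ is smooth, because $\mathcal H_k$ has exponential tails. Since $\|P_t^{1/2}b_t(i\tau)\|\le\bar p$, we have $0\preceq\Phi(G)\preceq\bar p^2(I+G)$. So the flow exists on $[0,1]$ and stays in
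$$\mathcal G=\{G:\ I\preceq I+G\preceq e^{\bar p^2}I\}.$$
On $\mathcal G$, every $\ell_j(G)$ lies in $[\ell_-,1/\eta]$.

**A noiseless recursion.** Let $B_0$ be empty and $\Gamma_t=B_tB_t^\top$. Obtain $B_{t+1}$ from $B_t$ by appending the block
$$A_t=\omega\sum_jz_j\,a(\ell_j(\Gamma_t))^\top .$$
Then $\|(I+\Gamma_t)^{-1/2}A_t\|_F\le\bar p/\sqrt R$. Hence $I+\Gamma_{t+1}\preceq(1+\bar p^2/R)(I+\Gamma_t)$, and $\Gamma_t\in\mathcal G$ for $t\le R$.

Moreover, $\Gamma_{t+1}=\Gamma_t+\Phi_R(\Gamma_t)/R$, where $\Phi_R$ is $\Phi$ with $K$ replaced by $K_R(u)=\frac1R\sum_q\cos(\tau_qu)$. The empirical law of the $\tau_q$ converges weakly to $\mathcal H_k$, so $K_R\to K$ uniformly on compact sets. Thus $\Phi_R\to\Phi$ in operator norm, uniformly over $\mathcal G$ and the data.

We also have $|\ell_j(G)^2-\ell_j(G')^2|\le\eta^{-2}\|G-G'\|$. So $\Phi$ is bounded and Lipschitz on $\mathcal G$, with constants depending only on $k$ and $\eta$. The usual Grönwall bound for Euler's method gives
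$$\|\Gamma_R-G_1\|\to0\quad\text{as }R\to\infty,\text{ uniformly in the data and in }d.\tag{3}$$

**The algorithm tracks the recursion.** Fix $R$ and let $d\to\infty$. All terms $o_P(1)$ and $O_P(1)$ below are uniform in the data and do not depend on $j$. Let $Y_t$ be the matrix $Y$ after $t$ rounds, and let $\overline W_t=[W_0,\dots,W_{t-1}]$. We show by induction that
$$Y_t=B_t+\overline W_t+o_P(1).\tag{4}$$
This is vacuous for $t=0$. Assume it holds for $t$. The matrix $B_t$ is deterministic and bounded, and it has at most $2R^2$ columns. Therefore $B_t^\top\overline W_t=o_P(1)$ and $\overline W_t^\top\overline W_t=I+o_P(1)$, so
$$Y_t^\top Y_t=I+B_t^\top B_t+o_P(1).\tag{5}$$
The definition of $S_t$ and the Woodbury identity give, respectively,
$$\|S_t^{-1}z_j\|^2=\|z_j\|^2-(1-d^{-1/2})\,z_j^\top Y_t(Y_t^\top Y_t)^{-1}Y_t^\top z_j,$$
$$\ell_j(\Gamma_t)^2=\|z_j\|^2-z_j^\top B_t(I+B_t^\top B_t)^{-1}B_t^\top z_j .$$
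Since $\ell_j(\Gamma_t)\ge\ell_-$, the floor in step 4 can only bring the two lengths closer. Hence
$$|\widetilde\ell_{t,j}-\ell_j(\Gamma_t)|\le O_P(1)\,\|\overline W_t^\top z_j\|+o_P(1).$$
Now $\mathbb E\,\omega\sum_j\|\overline W_t^\top z_j\|=O(d^{-1/2})$, and $a$ is Lipschitz on $[\ell_-,\infty)$. So the signal in round $t$ is $A_t+o_P(1)$. Finally, $W_t$ is independent of $\Pi_t$, so $\mathbb E\|(S_t-I)W_t\|_F^2\le4R^3\sigma^2d^{-1/2}\to0$. This proves (4) for $t+1$.

**The output.** Write $B=B_R$ and $\overline W=\overline W_R$. As $\xi_1$ is independent of $Y$, (4) gives $Y^\top\widetilde m=B^\top m+o_P(1)$. By (5), the vector in step 5, before projection, is
$$(B+\overline W)h+o_P(1),\qquad h=(B^\top B+I/\lambda)^{-1}B^\top m .$$
We have $\|Bh\|\le\|m\|$ and $\|h\|\le\sqrt\lambda\|m\|/2$. So this vector has norm at most $3\sqrt\lambda\,\eta^{1-k}+o_P(1)$, and the projection is inactive with probability tending to one.

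The vector $\widehat m$ is bounded, and $\overline Wh$ has bounded fourth moment. Hence $\widehat m-(B+\overline W)h\to0$ in $L^2$. The formula for the optimal value in ridge regression gives
$$\|(B+\overline W)h-m\|_\lambda^2=\|Bh-m\|^2+\tfrac{\sigma^2}\lambda\|h\|^2=m^\top(I+\lambda\Gamma_R)^{-1}m+o(1).$$
Together with (3), this proves the lemma. $\square$

### B.2 Proof of Proposition 7

We use two standard facts about planar Brownian motion.

- Started at $1$, it leaves the strip $0<\operatorname{Re}\zeta<k$ on the left with probability $s$. Given this event, the exit point is $i\tau$ with $\tau\sim\mathcal H_k$. This is the Poisson kernel of the strip.
- If an entire function $\psi$ is bounded on a closed vertical strip, then $\ln|\psi|$ at a point of the strip is at most the expectation of $\ln|\psi|$ at the exit point [Hir52].

Assume $m\ne0$, since otherwise there is nothing to prove. Rescaling all $z_j$ by a common factor multiplies $b_t(i\tau)$ by a phase and leaves $G_t$ unchanged. So we may assume $M_0=1$.

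Fix $u\in\mathbb R^d$ with $u^\top m=1$, and put
$$U_t=u^\top(I+G_t)u,\qquad N_t=M_t^{2/k},\qquad Q=u^\top(I+\lambda G_1)u=\lambda U_1-(\lambda-1)U_0 .$$
The quantity $m^\top(I+\lambda G_1)^{-1}m$ is the reciprocal of the minimum of $Q$ over such $u$. It therefore suffices to show $Q\ge1/c_k'(\lambda)$. Note that $U_t$ is nondecreasing, $N_t$ is nonincreasing, and $N_0=1$.

**Step One: two analytic functions.** Fix $t$ and drop it from the notation. Define
$$\psi(\zeta)=u^\top b(\zeta),\qquad \chi(\zeta)=b(\zeta)^\top P\,b(k-\zeta),$$
with no complex conjugation. Both are finite exponential sums, so they are entire and bounded on the strip. Also $\psi(1)=1$. They have four further properties.

(a) By (1), $\mathbb E_{\mathcal H_k}|\psi(i\tau)|^2=\dot U$.

(b) On $\operatorname{Re}\zeta=k$ we have $|\psi|^2\le UM^2$, because $|u^\top z_j|\le\sqrt U\,\ell_j$.

(c) On $\operatorname{Re}\zeta=k/2$ we have $b(k-\zeta)=\overline{b(\zeta)}$. So $\chi=\|P^{1/2}b\|^2$ there, and $|\psi|^2\le U\chi$.

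(d) We have $|\chi(k+i\tau)|=|\chi(i\tau)|$ and $\mathbb E_{\mathcal H_k}|\chi(i\tau)|^2\le M^2\cdot(-\dot N/N)$.

The first part of (d) holds because $\chi(k+i\tau)=\chi(-i\tau)=\overline{\chi(i\tau)}$. For the second part, (1) gives $\frac d{dt}\ell_j^2=-\mathbb E|z_j^\top Pb(i\tau)|^2$. Hence
$$-\frac{\dot N}N=\frac1M\,\mathbb E\;\omega\sum_j\ell_j^{k-2}\,|z_j^\top Pb(i\tau)|^2 .$$
Now apply Cauchy–Schwarz to $\chi(i\tau)=\omega\sum_j\ell_j^{k-1-i\tau}z_j^\top Pb(i\tau)$, splitting $\ell_j^{k-1}=\ell_j^{k/2}\ell_j^{k/2-1}$.

**Step Two: interpolation.** Apply Hirschman's inequality to $\psi$ on the whole strip. By (a), (b) and Jensen's inequality,
$$1\le\dot U^{\,s}(UM^2)^{1-s}=(\dot U/U)^s\,UN.\tag{6}$$

For a second inequality, stop the Brownian motion when it leaves the strip or touches the middle line $\operatorname{Re}\zeta=k/2$. Consider three events:

- $E_1$: it exits on the left without touching the middle line.
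- $E_2$: it touches the middle line and, when continued, exits on the left.
- $E_3$: it exits on the right without touching the middle line.

Apply Hirschman's inequality to $\psi$ up to the stopping time. On the middle line, use (c) to pass to $\chi$, and apply the inequality to $\chi$ on the whole strip. From the middle line, reflection symmetry and (d) show that left and right exits contribute equally. Thus, evaluating at the final exit point,
$$0\le\mathbb E\big[\ln|\psi|^2;E_1\big]+\mathbb E\big[\ln(U^2|\chi|^2);E_2\big]+\mathbb P(E_3)\ln(UM^2).\tag{7}$$

**Step Three: the case $k\le2$.** The starting point $1$ lies on the middle line or to its right. So $E_1$ is empty, $E_2$ is exactly the event of exiting on the left, and $\mathbb P(E_3)=1-2s$. By (d) and Jensen's inequality, (7) gives
$$1\le\big(U^2M^2(-\dot N/N)\big)^s(UM^2)^{1-2s}=(-\dot N/N)^s\,UN.\tag{8}$$

Let $y$ be the minimum of $(U_tN_t)^{-1/s}$ over $t\in[0,1]$, attained at $t_*$. By (6) and (8), both $\dot U/U$ and $-\dot N/N$ are at least $y$ at all times. Using the first bound after $t_*$ and the second before $t_*$,
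$$U_1\ge e^{y(1-t_*)}U_{t_*}=\frac{e^{y(1-t_*)}y^{-s}}{N_{t_*}}\ge e^yy^{-s}.$$
The minimality of $y$ also gives $U_0\le y^{-s}$. Since $\lambda\ge1$,
$$Q\ge y^{-s}\big(1+\lambda(e^y-1)\big)\ge1/c_k(\lambda).$$

**Step Four: the case $k>2$.** On $\operatorname{Re}\zeta=k$, Hölder's inequality gives an alternative to (b):
$$|\psi|\le\sqrt{U_0}\;\omega\sum_j\|z_j\|\,\ell_{t,j}^{k-1}\le\sqrt{U_0}\,M_t^s .$$
Using this bound in the derivation of (6) yields $\dot U_t\ge U_0^{-1/(k-1)}/N_t$. Put $\Theta=\int_0^1dt/N_t\ge1$, and write $U_0=y^{-s}$. Then
$$Q=U_0+\lambda(U_1-U_0)\ge y^{-s}(1+\lambda\Theta y)\ge\frac1{\bar c_k(\lambda\Theta)}=\frac{\Theta^s}{\bar c_k(\lambda)}.\tag{9}$$

It remains to bound $\Theta$ away from $1$ when $Q$ is not already large. Now $\mathbb P(E_1)=\frac{k-2}k$, $\mathbb P(E_2)=\frac1k$, and $E_3$ is empty. The laws of $\tau$ given $E_1$ and given $E_2$ are at most $\frac{k-1}{k-2}\mathcal H_k$ and $(k-1)\mathcal H_k$, respectively. By (7), Jensen's inequality and $M\le1$,
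$$1\le\Big(\frac{k-1}{k-2}\dot U\Big)^{k-2}(k-1)U^2\Big(-\frac{\dot N}N\Big)\le e(k-1)\,\dot U^{k-2}U^2\Big(-\frac{\dot N}N\Big).$$
Let $V=2/\bar c_k(\lambda)$, and suppose $Q\le V$. Then $U_t\le V$ for all $t$, and $\int_0^{1/2}\dot U\,dt\le V$. By convexity of $x\mapsto x^{2-k}$,
$$\ln\frac1{N_{1/2}}\ge\frac{(2V)^{2-k}}{2e(k-1)V^2}=:\delta_0>0 .$$
So $\Theta\ge1+\delta_0/2$. By (9), the proposition holds with
$$c_k'(\lambda)=\bar c_k(\lambda)\max\big\{\tfrac12,(1+\delta_0/2)^{-s}\big\}.\qquad\square$$

### B.3 Proof of Theorem 5

Privacy was proved in Section 4. The running time follows because $Y$ has at most $2R^2$ columns.

In the rescaled units, the target is $m_*=n\omega\,\mathbb Ez_1=\mathbb Ex/(r\phi^{s/2})$, and $n\omega\,\mathbb E\|z_1\|^k\le1$. Let $\overline m=\omega\sum_{j\le n}z_j\mathbf 1\{\|z_j\|\le1/\eta\}$. The rescaled error is
$$(\widehat m-m)+\eta\xi_0+(\overline m-m_*).$$
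The bias of $\overline m$ is at most $\eta^{k-1}$. Its variance is at most $\omega\eta^{k-2}$ if $k\le2$, and at most $1/(n\phi^s)$ if $k>2$. So the last two terms together have $L^2$ norm at most $\eta+\eta^{k-1}+o(1)$.

Next, $\mathbb EM_0\le1$ and $\operatorname{Var}M_0\le\omega\eta^{-k}\to0$. Hence the event $\{M_0>1+\omega^{1/4}\}$ has vanishing probability. Since $\|\widehat m-m\|\le(4\sqrt\lambda+M_0)\eta^{1-k}$, this event contributes $o(1)$ to $\mathbb E\|\widehat m-m\|^2$.

By Jensen's inequality, $\|\widehat m-m\|_\lambda^2$ is at most the expectation of the same quantity computed conditionally on $X$. Off the event above, Lemma 6 and Proposition 7 bound the conditional quantity by $c_k'(\lambda)+e_R+o(1)$, where $e_R\to0$ as $R\to\infty$ for fixed $\eta$. The triangle inequality gives
$$\frac{\mathcal R_\lambda(\text{Algorithm 1})}{r^2\phi^s}\le\Big(\sqrt{c'_k(\lambda)+e_R}+\eta+\eta^{k-1}\Big)^2+o(1).$$
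Choose $\eta$ small and then $R$ large. $\square$

## C Details and Proofs for Section 5

We use the following result of [FKT20, Sections 4 and 5]. Fix $\beta,\mu,D,L_0$. For $\beta$-smooth, $\mu$-strongly convex, uniformly $L_0$-Lipschitz losses and all large sample sizes $n'$, there is an algorithm that is $\frac{\varepsilon^2}2$-zCDP under replacement and has excess risk
$$O\Big(\frac{L_0^2}\mu\Big(\frac1{n'}+\frac d{\varepsilon^2n'^2}\Big)\Big).$$
Substituting a fixed record for $\bot$ makes it private in our sense.

*Proof of Theorem 9.* **Upper bound.** Fix $w_0\in\mathcal W$ and $\gamma,\delta\in(0,1)$, and reserve $\lceil\gamma n\rceil$ records. Run Algorithm 1 with $\lambda=1$ on the gradients $\nabla f(w_0,x_j)$ of the remaining records. Project its output onto the ball of radius $r$, which contains $\nabla F(w_0)$, and call the result $\widehat\nu$. By Theorem 5, the error $\xi=\widehat\nu-\nabla F(w_0)$ satisfies
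$$\mathbb E\|\xi\|^2\le(c_k(1)+\delta+o(1))(1-\gamma)^{-2s}r^2\phi^s .$$

The loss
$$\widetilde f(w,x)=f(w,x)+\langle\widehat\nu-\nabla f(w_0,x),w\rangle$$
is $\beta$-smooth, $\mu$-strongly convex and uniformly $(\beta D+r)$-Lipschitz. Its population loss is $\widetilde F=F+\langle\xi,\cdot\rangle$. Run the algorithm of [FKT20] on $\widetilde f$ with the reserved records, and output its result $\widehat w$. The two stages use disjoint records, so the whole procedure is $\frac{\varepsilon^2}2$-zCDP.

Let $\widetilde w$ minimize $\widetilde F$ and $w^*$ minimize $F$ over $\mathcal W$. Put $\Delta=\widetilde F(\widehat w)-\widetilde F(\widetilde w)$. Then $\mathbb E\Delta=O(1/n+\phi)=o(\phi^s)$. Strong convexity of $\widetilde F$ gives
$$F(\widetilde w)-F(w^*)\le\|\xi\|\|\widetilde w-w^*\|-\frac\mu2\|\widetilde w-w^*\|^2\le\frac{\|\xi\|^2}{2\mu},$$
$$F(\widehat w)-F(\widetilde w)\le\Delta+\|\xi\|\sqrt{2\Delta/\mu}.$$
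Add these and take expectations. By Cauchy–Schwarz, the excess risk is at most $\mathbb E\|\xi\|^2/(2\mu)+o(\phi^s)$. Now let $\gamma,\delta\to0$.

**Lower bound.** Fix a small $\delta>0$. Let $\mathcal W$ be the centered ball of radius $\delta r/\mu\le D/2$, and let $f(w,x)=\frac\mu2\|w\|^2-\langle w,x\rangle$. Draw $x$ from the spike family of Appendix A, with $(1-\delta)r$ in place of $r$. Minkowski's inequality gives $\widetilde r_k\le r$.

Since $\mathbb Ex\to0$, the point $\mathbb Ex/\mu$ eventually lies in $\mathcal W$. Then
$$F(w)-F(w^*)=\frac1{2\mu}\|\mu w-\mathbb Ex\|^2 .$$
The proof of Theorem 3, applied to $\mu\mathcal A(X)$ with $\lambda=1$, bounds the worst-case excess risk below by $(c_k(1)-o(1))(1-\delta)^2r^2\phi^s/(2\mu)$. Letting $\delta\to0$ completes the proof. $\square$
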